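\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\gJ}{\nabla J}
\newcommand{\nm}[1]{\Vert #1 \Vert_2}
\newcommand{\IP}[2]{\langle #1 , #2 \rangle}

\begin{document}

\title{Convergence of Batch Updating Methods with Local Clocks:\\
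Four Is the Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the convergence theorem of Reddy and
Vidyasagar for batch updating extends to local clocks, where each component
takes its step size from its own update count.
The objective function has a Lipschitz gradient and compact level sets, the
gradients may be noisy or approximate, and the step sizes $\alpha_n$ satisfy
only the usual summability conditions.
The batches are i.i.d., treat all components alike, and consist of a single
component with positive probability.
In this setting, we prove that the theorem remains true in dimensions
$d \leq 4$ and is false in every dimension $d \geq 5$.
The counterexample is $C^\infty$ and star-convex, and satisfies the
Polyak--{\L}ojasiewicz inequality.
For suitable non-monotone step sizes and an open set of initial guesses, the
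iterations stay away from its only stationary point with probability at
least $1 - (3/5)^{\lfloor d/5 \rfloor}$, even with exact gradients.
With a global clock, the same step sizes give almost sure convergence.
We also show that the additional condition
$\alpha_{n+1}/\alpha_n \leq 1 + O(n^{-\beta})$ restores the theorem in
all dimensions if and only if $\beta \geq 1/2$.
\end{abstract}

\section{Introduction}

\subsection{Scope of the Paper}

In this paper we study the minimization of a function $J : \R^d \to \R$ by
batch updating, in which only a randomly selected set of components of the
current guess is changed at each iteration.
Given a step size sequence $\{\alpha_n\}$, there are two ways to use it.
With a \emph{global clock}, a component selected at time $t$ uses
$\alpha_t$.
With \emph{local clocks} \cite{Borkar}, it uses $\alpha_n$, where $n$ is the
number of times that this component has been updated so far.
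Local clocks are natural in distributed computation, because they require no
shared counter.

Reddy and Vidyasagar \cite[Theorem 1]{RV} prove the almost sure convergence
of batch updating for a class of nonconvex functions.
They allow noisy and approximate gradients, and impose only summability
conditions on the step sizes.
They remark that local clocks could in principle be used, and choose the
global clock for simplicity.
One would indeed expect the choice to be immaterial, because in their batch
updating options all components are selected equally often, so that the
ratio of any two local clocks tends to one.

We show that the answer depends on the dimension.
Suppose that the batches are i.i.d.\ and symmetric, and contain just one
component with positive probability.
Then we have the following results.
\begin{enumerate}
\item If $d \leq 4$, all the conclusions of \cite[Theorem 1]{RV} hold with
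local clocks, with no further condition on the step sizes.
\item If $d \geq 5$, there are a $C^\infty$ star-convex function and a step
size sequence that satisfy all the hypotheses of that theorem, for which the
gradient stays bounded away from zero with probability at least $2/5$.
This happens from an open set of initial guesses, with or without noise.
\item The step sizes in such an example must occasionally rise, and we find
the critical exponent for the rise.
The condition $\alpha_{n+1}/\alpha_n \leq 1 + O(n^{-\beta})$ restores the
theorem in every dimension if $\beta \geq 1/2$, and does not if
$\beta < 1/2$.
In particular, nonincreasing step sizes are safe.
\end{enumerate}
For comparison, we also give a short proof that a convex function can never
serve as a counterexample.

Here is an informal account of the number four.
At time $t$ the local clocks differ by about $\sqrt{t}$.
If the step sizes come in bursts shorter than this, then the components move
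one at a time, in the order of their clocks.
The iterations can stall only if the component about to move always has a
nearly vanishing partial derivative.
The component that has just moved also has one.
Hence the function must be able to ``predict'' some other component that
will not move next.
Three clocks are tied infinitely often, because a planar random walk is
recurrent, and this defeats prediction when $d - 1 \leq 3$.
Four clocks are tied only finitely often, and this permits prediction when
$d - 1 \geq 4$.

\section{Literature Review}

We confine the review to the two kinds of clocks, and to cycling in
coordinate descent.

\noindent\textbf{Global clock:}
The analysis in \cite{RV} rests on the Robbins--Siegmund theorem \cite{RS}.
Karandikar and Vidyasagar \cite{KV1} weaken the assumptions on the errors and
obtain rates of convergence.
Almost sure convergence with randomly sampled coordinates is also studied in
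\cite{CLL,LP}.
In these papers one scalar step size is used at each iteration.

\noindent\textbf{Local clocks:}
Borkar \cite{Borkar} analyzes local clocks by the ODE method, and Yu, Wan and
Sutton \cite{YWS} extend that theory to more general noise.
They treat general vector fields and more general selection rules than ours.
However, their step sizes must be eventually nonincreasing and satisfy
further regularity conditions, whose purpose is to make the algorithm behave
like a synchronous one.
For contractions in the maximum norm, Tsitsiklis \cite{Tsi} needs only
componentwise summability conditions, and \cite{KV2} treats batch updating of
such maps with both kinds of clocks.
Gradient maps do not have this contraction property in general.
Non-monotone step sizes occur in practice, for example in warm restarts
\cite{LH}.

\noindent\textbf{Cycling in coordinate descent:}
Powell \cite{Powell} constructed nonconvex functions on $\R^3$ for which exact
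coordinate minimization, in a fixed cyclic order, approaches a closed path on
which the gradient does not vanish.
We take from him the idea of an axis-parallel path contained in a level set.
Random selection of the coordinates is expected to remove this behavior
\cite[Section 3.1]{Wright}.

\noindent\textbf{Similar works:}
We know of no earlier result in which the validity of local clocks depends on
the dimension.
The closest works differ from this one as follows.
\begin{enumerate}
\item \cite{RV,KV1} allow non-monotone step sizes, but use a global clock.
\item \cite{Borkar,YWS} use local clocks, but require eventually monotone
step sizes.
\item \cite{Powell} prescribes the order of the updates and uses exact line
searches.
Our example has i.i.d.\ selection, vanishing step sizes, measurement errors,
and no stationary point other than the minimum.
\item Antrobius and Zhang \cite{AZ} separate the two clocks in the opposite
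direction: differential temporal difference learning converges with local
clocks, but can diverge with a global clock.
There the limiting ODE is unstable, whereas the gradient flow in our example
is globally exponentially stable.
\end{enumerate}

\section{Convergence Theorems for Local Clocks}

In this section we state both main theorems and prove the first.
The second is proved in Section \ref{sec:ex}.
Throughout, $[d] = \{1,\ldots,d\}$, $\N = \{0,1,\ldots\}$, and $C$ denotes a
positive constant whose value may change from line to line.

\subsection{Various Assumptions}

The assumptions on the objective function are those of \cite{RV}.
A function $\varphi : \R_+ \to \R_+$ is of \textbf{Class $\mathcal{B}$} if
$\varphi(0) = 0$ and $\varphi$ is bounded away from zero on each compact subset
of $(0,\infty)$.
\begin{enumerate}
\item[(J1).] $J$ is $C^1$, and $\gJ$ is Lipschitz with constant $2L$.
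\item[(J2).] $J$ has compact level sets $\{J \leq r\}$.
We write $J^*$ for its minimum, $S(J)$ for the set of minimizers, and
$\bar{J} = J - J^*$.
\item[(J3).] $\nm{\gJ(\bth)}^2 \leq C \bar{J}(\bth)$ for all $\bth$.
\item[(J4).] $\nm{\gJ(\bth)} \geq \varphi_1(\bar{J}(\bth))$ for all $\bth$,
with $\varphi_1$ of Class $\mathcal{B}$.
\item[(J5).] $\mathrm{dist}(\bth,S(J)) \leq \varphi_2(\bar{J}(\bth))$ for all
$\bth$, with $\varphi_2$ of Class $\mathcal{B}$.
\end{enumerate}

The batch at time $t$ is described by a random vector
$\bv_t \in [0,\infty)^d$, whose nonzero entries mark the selected components.
The error in the gradient is denoted by $\bxi_t$.
Both are adapted to a filtration $\{\F_t\}$.
We assume the following about the selection rule.
\begin{enumerate}
\item[(S1).] The $\bv_t$ are identically distributed and take finitely many
values, and $\bv_{t+1}$ is independent of $\F_t$.
Their law is invariant under permutations of the components, and
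$E(v_{t,i}) = 1$.
\item[(S2).] With positive probability, $\bv_t$ has exactly one nonzero
component.
\end{enumerate}
The \textbf{local clock} of component $i$ is
$\nu_{t,i} = \#\{ 1 \leq s \leq t : v_{s,i} \neq 0 \}$.
At each time it ticks with probability $q = \Pr\{v_{t,i} \neq 0\}$.
Starting from a deterministic $\bth_0$, and using deterministic step sizes
$\alpha_n \in (0,1)$, the algorithm is
\begin{equation}\label{eq:alg}
\theta_{t+1,i} = \theta_{t,i} + \alpha_{\nu_{t,i}} \, v_{t+1,i}
\, [ - \partial_i J(\bth_t) + \xi_{t+1,i} ] , \quad i \in [d] .
\end{equation}
Let $\G_t$ be the $\sigma$-algebra generated by $\F_t$ and $\bv_{t+1}$.
The errors may be biased and have unbounded variance.
We assume that, for deterministic sequences $\{b_n\}$ and $\{\sigma_n\}$,
\begin{enumerate}
\item[(D1).] $| E( \xi_{t+1,i} | \G_t ) | \leq b_{\nu_{t,i}}$,
\item[(D2).] $\mathrm{Var}( \xi_{t+1,i} | \G_t ) \leq
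\sigma_{\nu_{t,i}}^2 ( 1 + \nm{\gJ(\bth_t)}^2 )$.
\end{enumerate}
The step size conditions are again those of \cite{RV}:
\begin{equation}\label{eq:RM}
\sum_{n=0}^\infty \alpha_n^2 < \infty , \quad
\sum_{n=0}^\infty \alpha_n b_n < \infty , \quad
\sum_{n=0}^\infty \alpha_n^2 \sigma_n^2 < \infty , \quad
\sum_{n=0}^\infty \alpha_n = \infty .
\end{equation}

The global clock version is obtained by replacing $\nu_{t,i}$ by $t$ in
\eqref{eq:alg}, (D1) and (D2).
Given $\F_t$, its search direction has bias at most $\sqrt{d} \, b_t$ and
variance at most $C(1 + b_t^2 + \sigma_t^2)(1 + \nm{\gJ(\bth_t)}^2)$.
Therefore, by \cite[Theorem 1]{RV}, conditions (J1)--(J5) and \eqref{eq:RM}
give $J(\bth_t) \to J^*$ almost surely for that version, in every dimension.

\subsection{Theorem Statements}

\begin{theorem}\label{thm:1}
Define $\{\bth_t\}$ by \eqref{eq:alg}.
Suppose that (J1)--(J3), (S1)--(S2), (D1)--(D2) and \eqref{eq:RM} hold,
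together with at least one of the following:
\begin{enumerate}
\item $d \leq 4$.
\item There is a constant $C_0$ such that
$\alpha_{n+1} \leq ( 1 + C_0 (n+1)^{-1/2} ) \, \alpha_n$ for all $n$.
\item $J$ is convex.
\end{enumerate}
Then, almost surely, $\{\bth_t\}$ is bounded, $J(\bth_t)$ converges, and
\begin{equation}\label{eq:liminf}
\liminf_{t \to \infty} \nm{\gJ(\bth_t)} = 0 .
\end{equation}
If (J4) also holds, then $J(\bth_t) \to J^*$, $\gJ(\bth_t) \to \zero$ and
$\mathrm{dist}(\bth_t,S(J)) \to 0$ almost surely.
\end{theorem}

The next theorem shows that the dimension in Item 1 cannot be raised, that the
exponent $1/2$ in Item 2 cannot be lowered, and that convexity in Item 3
cannot be weakened to star-convexity.

\begin{theorem}\label{thm:2}
Let $d \geq 5$.
There is a $C^\infty$ function $J : \R^d \to \R$ that satisfies (J1)--(J5),
has $J^* = 0$ and a single stationary point $\bth^*$, and obeys
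\begin{equation}\label{eq:star}
\IP{\gJ(\bth)}{\bth - \bth^*} \geq \tfrac{3}{2} J(\bth)
\geq C^{-1} \nm{\bth - \bth^*}^2 \quad \mbox{for all } \bth ,
\end{equation}
with the following property.
Fix any selection rule satisfying (S1)--(S2), and any $\beta \in (0,1/2)$,
$\lambda \in (0,\beta/2)$ and $M \geq 0$.
Put $b_n = M(n+1)^{-\lambda}$ and $\sigma_n = M(n+1)^{\lambda}$.
Then there exist step sizes $\alpha_n \in (0,1)$ and a nonempty open set
$U \subset \R^d$ such that:
\begin{enumerate}
\item Conditions \eqref{eq:RM} hold, and
$\alpha_{n+1} \leq ( 1 + 2(n+1)^{-\beta} ) \, \alpha_n$ for all $n$.
\item For every $\bth_0 \in U$ and every error process satisfying
(D1)--(D2), including $\bxi_t \equiv \zero$, the iterations \eqref{eq:alg}
satisfy
\[
\Pr \Big\{ \lim_{t \to \infty} J(\bth_t) \geq 1 \mbox{ and }
\liminf_{t \to \infty} \nm{\gJ(\bth_t)} \geq 1/\sqrt{2} \Big\}
\geq 1 - (3/5)^{\lfloor d/5 \rfloor} .
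\]
\end{enumerate}
\end{theorem}

Note that \eqref{eq:star} implies both star-convexity about $\bth^*$ and the
Polyak--{\L}ojasiewicz inequality $\nm{\gJ}^2 \geq C^{-1} J$.

\subsection{Proof of the Convergence Theorem}

We use the Robbins--Siegmund theorem \cite{RS} in the following form.
Suppose $z_t, \Delta_t, \psi_t$ are nonnegative adapted processes, the
conditional expectation of $z_{t+1}$ at time $t$ is at most
$(1+\Delta_t) z_t - \psi_t$, and $\sum_t \Delta_t < \infty$ almost surely.
Then $z_t$ converges and $\sum_t \psi_t < \infty$ almost surely.
The other named results from probability theory can be found in
\cite{Durrett}.

Put $\gamma_{t,i} = \alpha_{\nu_{t,i}} v_{t+1,i}$ and
$\eta_{t+1,i} = \gamma_{t,i} \xi_{t+1,i}$, so that \eqref{eq:alg} reads
\begin{equation}\label{eq:alg2}
\theta_{t+1,i} = \theta_{t,i} - \gamma_{t,i} \, \partial_i J(\bth_t)
+ \eta_{t+1,i} .
\end{equation}
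Almost surely, each component uses each $\alpha_n$ exactly once.
The nonzero values of $v_{t,i}$ lie between two positive constants.
In particular, $\sum_t \gamma_{t,i} = \infty$ for every $i$.

The first lemma is the part of the argument of \cite{RV} that carries over to
local clocks in every dimension.

\begin{lemma}\label{lem:basic}
Assume (J1)--(J3), (S1), (D1)--(D2) and \eqref{eq:RM}.
Almost surely, $J(\bth_t)$ converges, $\{\bth_t\}$ is bounded, each series
$\sum_t \eta_{t+1,i}$ converges, and
\begin{equation}\label{eq:diss}
\sum_{t,i} \gamma_{t,i} \, [\partial_i J(\bth_t)]^2 < \infty , \qquad
\sum_{t,i} \alpha_{\nu_{t,i}} [\partial_i J(\bth_t)]^2 < \infty .
\end{equation}
Moreover, $\Pr\{ \sup_t \nm{\gJ(\bth_t)}^2 > R \} \leq C/R$.
Here $C$ depends only on $J$, the selection rule, and upper bounds on
$J(\bth_0)$ and on the three finite sums in \eqref{eq:RM}.
\end{lemma}

\begin{proof}
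Let $z_t = 1 + \bar{J}(\bth_t)$.
By (J1), $J(\by) \leq J(\bx) + \IP{\gJ(\bx)}{\by-\bx} + L \nm{\by-\bx}^2$.
Together with (J3), (D1) and (D2), this gives
\begin{equation}\label{eq:super}
E( z_{t+1} | \G_t ) \leq (1 + \Delta_t) z_t
- \sum_i \gamma_{t,i} [\partial_i J(\bth_t)]^2 ,
\end{equation}
where
\[
\Delta_t = C \sum_i \big[ \gamma_{t,i} b_{\nu_{t,i}}
+ \gamma_{t,i}^2 ( 1 + b_{\nu_{t,i}}^2 + \sigma_{\nu_{t,i}}^2 ) \big] .
\]
By \eqref{eq:RM}, $\sum_t \Delta_t$ is bounded by a deterministic constant.
The Robbins--Siegmund theorem gives the convergence of $J(\bth_t)$ and the
first part of \eqref{eq:diss}.
The second part follows in the same way after conditioning \eqref{eq:super}
on $\F_t$, because $\sum_t E(\Delta_t | \F_t)$ has finite expectation.
The iterations are bounded by (J2).
Hence the conditional means of $\eta_{t+1,i}$ are absolutely summable and its
conditional variances are summable, so $\sum_t \eta_{t+1,i}$ converges.
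The last assertion follows from (J3) and the maximal inequality for the
nonnegative supermartingale $z_t / \prod_{s<t} (1+\Delta_s)$.
\end{proof}

By \eqref{eq:diss}, conclusion \eqref{eq:liminf} holds whenever
$\sum_t \min_i \alpha_{\nu_{t,i}} = \infty$.
But \eqref{eq:RM} does not force this series to diverge, so we need finer
information about the clocks.
Let $d \geq 2$ and single out one clock.
Let $X_n \in \Z^{d-1}$ be the vector of readings of the other clocks at the
first time that this clock reads $n$.
By (S1), the law of $\{X_n\}$ does not depend on the clock chosen.
For a probability measure $\mu$ on $\Z^3$, let $\mu^*(\ell)$ be the largest
mass of an axis-parallel cube of side $\ell$.

\begin{lemma}\label{lem:walk}
The process $\{X_n\}$ has i.i.d.\ increments, and the following hold.
\begin{enumerate}
\item[(a)] For each $D \geq 0$,
$\inf_{r \geq 1} \Pr\{ X_{\lceil r + D\sqrt{r} \rceil} \leq r \one \} > 0$,
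where $r$ is an integer and the inequality is componentwise.
\item[(b)] If $d = 4$, $n$ is large, and
$\Vert \bx - n\one \Vert_\infty \leq 4\sqrt{n}$ with $\bx \in \Z^3$, then
$\Pr\{X_n = \bx\} \geq C^{-1} n^{-3/2}$.
\item[(c)] If $d = 4$, then
$E \, \mu(\by + X_n) \leq C n^{-3/2} \mu^*(\sqrt{n})$ for all $\mu$,
$\by \in \Z^3$ and $n \geq 1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The increments are i.i.d.\ by the strong Markov property.
They have geometric tails, and mean $\one$ by Wald's identity.
By (S1) and (S2), they take the value $\zero$, and each elementary unit vector,
with positive probability.
So their covariance is nonsingular and the walk is strongly aperiodic.

The probability in (a) is positive for each $r$, and has a positive limit by
the central limit theorem.
For $d = 4$, the local limit theorem \cite[P7.9]{Spitzer} states that
$n^{3/2} \Pr\{X_n = \bx\} - \phi( (\bx - n\one)/\sqrt{n} ) \to 0$ uniformly in
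$\bx$, where $\phi$ is a nondegenerate Gaussian density.
This gives (b), and also $\Pr\{X_n = \bx\} \leq C(n+1)^{-3/2}$.
If $X_n = \bx$, then one of the two independent halves of the walk deviates
from its mean by at least $\nm{\bx - n\one}/2$.
Apply the fourth moment bound to that half, and the preceding bound to the
other.
This gives
\[
\Pr\{X_n = \bx\} \leq C n^{-3/2}
\big( 1 + \nm{\bx - n\one}/\sqrt{n} \big)^{-4} .
\]
Summing over a tiling by cubes of side $\sqrt{n}$ proves (c).
\end{proof}

Write $A[x,y) = \sum_{x \leq n < y} \alpha_n$.
Call a vector $\bx \in \N^d$ \textbf{$(\delta,D)$-balanced} if there is an
integer $r \geq 1$ such that
\begin{equation}\label{eq:bal}
A[x_i , x_i + r) \leq 6 \delta \quad \mbox{and} \quad
A[x_i , x_i + r + D\sqrt{r}) \geq \delta \quad \mbox{for all } i \in [d] .
\end{equation}
When the vector of clocks $\bnu_t$ is balanced, every component has a fair
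chance to make progress before any component has moved far.

\begin{lemma}\label{lem:bal}
Assume (S2) and the hypotheses of Lemma \ref{lem:basic}.
Suppose that for every $\delta > 0$ there is a $D$ such that, almost surely,
$\bnu_t$ is $(\delta,D)$-balanced for infinitely many $t$.
Then \eqref{eq:liminf} holds almost surely.
\end{lemma}

\begin{proof}
Fix $\delta$.
Let $s$ be a stopping time at which $\bnu_s$ is balanced and all clocks have
passed the last $n$ with $\alpha_n > \delta$.
Let $r$ be as in \eqref{eq:bal}, and let $i$ maximize
$|\partial_i J(\bth_s)|$.
Let $s'$ be the first time at which $A[\nu_{s,i},\nu_{s',i}) \geq \delta$.
This sum is at most $2\delta$, and clock $i$ ticks at most
$\lceil r + D\sqrt{r} \rceil$ times between $s$ and $s'$.
Call the trial a success if $A[\nu_{s,j},\nu_{s',j}) \leq 6\delta$ for all
$j$.
This is so if each of the other clocks ticks at most $r$ times.
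By Lemma \ref{lem:walk}(a), the probability of success given $\F_s$ is at
least a positive constant depending only on $D$ and the selection rule.
Start the next trial at the first balanced time after $s'$.
By the conditional Borel--Cantelli lemma, infinitely many trials succeed.

Let $\Lambda = \sup_t \nm{\gJ(\bth_t)}$.
Along the successful trials, \eqref{eq:alg2} and Lemma \ref{lem:basic} give
\[
\max_{s \leq t \leq s'} \nm{\bth_t - \bth_s} \leq C \Lambda \delta + o(1) ,
\]
with $C$ independent of $\delta$.
Also $\sum_{s \leq t < s'} \gamma_{t,i} \geq \delta / C$, so \eqref{eq:diss}
gives $\min_{s \leq t < s'} |\partial_i J(\bth_t)| = o(1)$.
By (J1) and the choice of $i$, we get
$\nm{\gJ(\bth_s)} \leq C \Lambda \delta + o(1)$.
Now let $\delta \to 0$ along a sequence.
\end{proof}

Four clocks are tied only finitely often.
The next lemma shows that they are nevertheless balanced infinitely often,
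whatever the step sizes.
We use the second moment method with a weight on the target set, as in
capacity criteria for recurrence \cite{BPP}.
The work lies in finding the weight.

\begin{lemma}\label{lem:four}
Suppose $d = 4$, (S1)--(S2) hold, $\alpha_n \to 0$ and
$\sum_n \alpha_n = \infty$.
For every $\delta > 0$ there is a $D$ such that, almost surely, $\bnu_t$ is
$(\delta,D)$-balanced for infinitely many $t$.
\end{lemma}

\begin{proof}
Single out the fourth clock.
The event that $(X_n,n)$ is $(\delta,D)$-balanced for infinitely many $n$ is
unchanged by finite permutations of the increments.
By the Hewitt--Savage law, it suffices to show that it has positive
probability.

Choose $m_0 \geq 3$ such that $\alpha_n \leq \delta$ for $n \geq m_0$.
Let $m_{k+1}$ be the least integer with $A[m_k,m_{k+1}) \geq \delta$, and put
$g_k = m_{k+1} - m_k$.
Then $A[m_k,m_{k+1}) \leq 2\delta$ and $g_k \to \infty$.

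Suppose first that $g_k \geq \epsilon m_{k+1}$ for some $\epsilon > 0$ and
infinitely many $k$.
For such a $k$, put $n = \lfloor (m_k + m_{k+1})/2 \rfloor$ and
$r = m_{k+2} - n \geq \epsilon n/2$.
If $k$ is large and $n - \sqrt{n} \leq x \leq n$, then
\[
[x,x+r) \subset [m_k,m_{k+2}) , \qquad
[x,x+r+\sqrt{n}) \supset [m_{k+1},m_{k+2}) .
\]
So $(X_n,n)$ is $(\delta,\sqrt{2/\epsilon})$-balanced whenever
$X_n \in [n-\sqrt{n},n]^3$.
These events have probabilities bounded below, by Lemma \ref{lem:walk}(b).
Hence infinitely many of them occur with positive probability.

From now on we may assume that $m_{k+1}/m_k \to 1$.
Define the $k$-th \emph{block} to be $[u_k,u_k') = [m_{k-1},m_{k+2})$.
Its length is $G_k = g_{k-1} + g_k + g_{k+1} = o(u_k)$, and
$A[u_k,u_k') \leq 6\delta$.

\smallskip\noindent\textbf{Step 1: Many blocks have many similar neighbors.}
Call $k$ \emph{regular} if $g_k \geq G_k/6$.
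A \emph{partner} of a regular $k$ is a regular $l$ such that
\[
| u_l' - u_k' | \leq \sqrt{u_k} , \qquad G_k \leq G_l \leq 1.02 \, G_k .
\]
Let $K_k \geq 1$ be the number of partners, including $k$ itself.
For a constant $\kappa \in (0,1/2]$ to be chosen, call a regular $k$
\emph{rich} if
\begin{equation}\label{eq:rich}
K_k G_k \geq \kappa \left( \frac{\sqrt{u_k}}{\log u_k}
+ G_k^{2/3} u_k^{1/6} \right) .
\end{equation}
Every regular $k$ with $G_k \geq \sqrt{u_k}$ is rich.

Consider the indices with $N \leq u_k < 2N$, for large $N$.
Their $g_k$ sum to $(1+o(1))N$, and their $G_k$ sum to $(3+o(1))N$.
Hence the irregular indices contribute at most $(1/2+o(1))N$ to $\sum g_k$.
Sort the indices that are regular but not rich into classes, according to the
interval $[i\sqrt{N},(i+1)\sqrt{N})$ containing $u_k'$ and the interval
$[1.02^j,1.02^{j+1})$ containing $G_k$.
There are $O(\sqrt{N})$ values of $i$, and $1 \leq 1.02^j \leq \sqrt{2N}$.
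If $k$ has the shortest block in its class, then every member of the class is
a partner of $k$.
Since \eqref{eq:rich} fails for $k$, the class contributes at most
\[
1.02 \, K_k G_k \leq C \kappa \left( \frac{\sqrt{N}}{\log N}
+ 1.02^{2j/3} N^{1/6} \right) .
\]
The sum of these bounds over $i$ and $j$ is at most $C \kappa N$, with an
absolute constant $C$.
Fix $\kappa$ so that this is at most $N/8$.
Then the rich indices contribute at least $N/4$.
Summing over dyadic ranges gives, for large $N$,
\begin{equation}\label{eq:logmass}
\sum_{k \text{ rich}, \ u_k \leq N} \frac{g_k}{u_k} \geq C^{-1} \log N .
\end{equation}

\smallskip\noindent\textbf{Step 2: A measure on balanced vectors.}
Fix a large rich $k$, and write $u, G, K$ for $u_k, G_k, K_k$.
Put $h = \lfloor \min\{ G/10 , \sqrt{u} \} \rfloor$.
By \eqref{eq:rich}, $K^3 G \geq \kappa^3 \sqrt{u}$, and therefore
\begin{equation}\label{eq:Kh}
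K^3 h \geq C^{-1} \sqrt{u} , \qquad K G \geq C^{-1} \sqrt{u} / \log u .
\end{equation}
Choose, independently and uniformly, three partners $l_1,l_2,l_3$ of $k$,
three integers $s_1,s_2,s_3 \in [0,\sqrt{G}]$, and one integer $r$ among the
$h$ largest integers not exceeding $G - \sqrt{G}$.
Let $\mu_k$ be the law of the vector $\bx \in \Z^3$ given by
\[
x_i = u_{l_i}' - r - s_i , \quad i = 1,2,3 .
\]

We claim that $(\bx,u)$ is always $(\delta,2)$-balanced, with this $r$.
For large $k$ we have $r \geq 0.85 \, G$.
If $l = l_i$, then $g_{l+1} \leq (5/6) G_l \leq r$ and $r + s_i \leq G_l$.
Hence $[x_i,x_i+r)$ lies in block $l$, while $[x_i,x_i+r+2\sqrt{r})$ contains
$[m_{l+1},m_{l+2})$.
Similarly, $g_{k-1} \leq r \leq G$, so $[u,u+r)$ lies in block $k$ and contains
$[m_{k-1},m_k)$.
This proves the claim.
We also have
\begin{equation}\label{eq:supp}
| x_i - u | \leq | u_{l_i}' - u_k' | + (G - r) + s_i \leq 4 \sqrt{u} .
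\end{equation}

Next we show that $\mu_k$ is well spread.
For distinct partners $l$, the intervals $[m_l,m_{l+1})$ are disjoint, have
length at least $G/6$, and lie within $1.02 \, G$ of $u_l'$.
So an interval of length $\ell$ contains $u_l'$ for at most $C(1 + \ell/G)$
partners.
A given $\bx$ therefore allows $O(1)$ values of each $l_i$, and then at most
$\sqrt{G}+1$ values of $r$, after which the $s_i$ are determined.
By \eqref{eq:Kh},
\begin{equation}\label{eq:atom}
\mu_k(\bx) \leq \frac{C \sqrt{G}}{K^3 h \, G^{3/2}}
\leq \frac{C}{G \sqrt{u}} .
\end{equation}
A cube of side $\ell \geq 1$ allows $C(1+\ell/G)$ values of each $l_i$.
Given $l_1$ and $s_1$, it allows at most $2\ell$ values of $r$.
Thus $\mu_k^*(\ell) \leq C K^{-3} (1+\ell/G)^3 \min\{1,\ell/h\}$.
Treating $\ell \leq G$ and $\ell > G$ separately, and using \eqref{eq:Kh} and
$\mu_k^* \leq 1$, we obtain
\begin{equation}\label{eq:cube}
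\mu_k^*(\ell) \leq \frac{C \ell}{\sqrt{u}}
+ C \min \left\{ 1 , \left( \frac{\ell \log u}{\sqrt{u}} \right)^3 \right\} .
\end{equation}

\smallskip\noindent\textbf{Step 3: Two moments.}
For large rich $k$, let $Y_k = g_k \sqrt{u_k} \, \mu_k(X_{u_k})$.
Set $Y_k = 0$ for all other $k$, and put $Z_N = \sum_{u_k \leq N} Y_k$.
If $Y_k > 0$, then $(X_{u_k},u_k)$ is balanced.
By \eqref{eq:atom}, $Y_k \leq C$.
By \eqref{eq:supp}, Lemma \ref{lem:walk}(b) and \eqref{eq:logmass}, we have
$E(Z_N) \geq C^{-1} \log N$ for large $N$.

Let $k < l$ be large rich indices, and put $s = u_l - u_k$.
Lemma \ref{lem:walk}(c) and \eqref{eq:cube} give
\[
E( Y_l | X_{u_k} ) \leq C g_l \left[ \frac{1}{s} + \sqrt{u_l} \,
\min \left\{ \frac{1}{s^{3/2}} , \frac{\log^3 u_l}{u_l^{3/2}} \right\} \right]
\leq C g_l \, \Phi_k(s) ,
\]
where
\[
\Phi_k(s) = \frac{1}{s}
+ \sqrt{u_k} \left( s + \frac{u_k}{\log^2 u_k} \right)^{-3/2} .
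\]
The last inequality uses $u_k \leq u_l \leq 2u_k$ if $s \leq u_k$, and
$u_l \leq 2s$ otherwise.
We deduce that
\begin{equation}\label{eq:riem}
E( Y_l | X_{u_k} ) \leq C \sum_{m_l \leq n < m_{l+1}} \Phi_k(n - u_k) .
\end{equation}
Indeed, $s \leq n - u_k \leq s + G_l$ in this sum.
If $s \geq G_l$, then each term is at least $\Phi_k(s)/3$.
If $s < G_l$, then the sum is at least $g_l/(2G_l) \geq 1/12$, and
\eqref{eq:riem} follows from $Y_l \leq C$.

Since $\sum_{s=1}^{2N} \Phi_k(s) \leq C \log N$ for $u_k \leq N$, summing
\eqref{eq:riem} over $l$ yields
\[
E(Z_N^2) \leq C (\log N) \, E(Z_N) \leq C \, [E(Z_N)]^2 .
\]
By the Paley--Zygmund inequality, $\Pr\{ Z_N \geq E(Z_N)/2 \}$ is bounded
below.
As $E(Z_N) \to \infty$, with positive probability infinitely many $Y_k$ are
nonzero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
It suffices to prove \eqref{eq:liminf}.
Indeed, Lemma \ref{lem:basic} gives boundedness and the convergence of
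$J(\bth_t)$.
Under (J4), a limit larger than $J^*$ would contradict \eqref{eq:liminf}, and
the last two conclusions then follow from (J3) and (J2).
The case $d = 1$ is immediate from \eqref{eq:diss}, so let $d \geq 2$.

\noindent\textbf{Item 1:}
If $d \leq 3$, the differences $\nu_{t,i} - \nu_{t,d}$ form a centered random
walk with bounded increments in $\Z$ or $\Z^2$.
Such a walk is recurrent \cite[T8.1]{Spitzer}, so the clocks are all equal
infinitely often.
For large $n$ the vector $n\one$ is $(\delta,0)$-balanced, so Lemma
\ref{lem:bal} applies.
If $d = 4$, combine Lemmas \ref{lem:bal} and \ref{lem:four}.

\noindent\textbf{Item 2:}
Fix $K > 0$ and put $n_t = \lceil qt + K\sqrt{t} \rceil$.
By (S2), $q < 1$, so $n_t$ takes every large integer value and
$\sum_t \alpha_{n_t} = \infty$.
The event $\mathcal{A}_t = \{ \max_i |\nu_{t,i} - qt| \leq K\sqrt{t} \}$ fails
with probability at most $d/K^2$.
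On $\mathcal{A}_t$, for large $t$, the growth condition gives
$\alpha_{n_t} \leq C(K) \min_i \alpha_{\nu_{t,i}}$.
For every $T$, Markov's inequality gives
\[
\Pr \Big\{ \sum_{t \leq T} \alpha_{n_t} 1_{\mathcal{A}_t}
\geq \frac{1}{2} \sum_{t \leq T} \alpha_{n_t} \Big\} \geq 1 - \frac{2d}{K^2} .
\]
Letting $T \to \infty$ and then $K \to \infty$ shows that
$\sum_t \min_i \alpha_{\nu_{t,i}} = \infty$ almost surely.
Now apply \eqref{eq:diss}.

\noindent\textbf{Item 3:}
Fix a sample path on which the conclusions of Lemma \ref{lem:basic} hold.
Suppose that $\bp$ is a limit point with $\gJ(\bp) \neq \zero$.
Let $I$ be the support of $\gJ(\bp)$, and let $W$ be the open set on which
$|\partial_i J| > |\partial_i J(\bp)|/2$ for all $i \in I$.
By \eqref{eq:diss}, the iterations leave $W$ infinitely often.
Choose $s_k \to \infty$ with $\bth_{s_k} \to \bp$, and let $s_k'$ be the next
exit time from $W$.
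Along a subsequence, $\bth_{s_k'} \to \bp' \notin W$.
For $i \in I$,
\[
\sum_{s_k \leq t < s_k'} \gamma_{t,i} |\partial_i J(\bth_t)|
\leq C \sum_{t \geq s_k} \gamma_{t,i} [\partial_i J(\bth_t)]^2 \to 0 ,
\]
so $p_i' = p_i$.
Also $J(\bp') = J(\bp)$.
Hence $\bp'$, like $\bp$, minimizes the convex function
$J(\bth) - \IP{\gJ(\bp)}{\bth}$.
As in \cite{Mang}, this gives $\gJ(\bp') = \gJ(\bp)$, which contradicts
$\bp' \notin W$.
\end{proof}

\section{Construction of the Counterexample}\label{sec:ex}

In this section we prove Theorem \ref{thm:2}.
We first construct a function on $\R^5$ that traps the iterations whenever
the components move in a suitable order.
Then we choose step sizes for which the local clocks produce such an order.

\subsection{A Network of Axis-Parallel Paths}

Call a sequence $w = (w_j)_{j \in \Z}$ with letters in $[5]$
\textbf{admissible} if any three consecutive letters are distinct, and any nine
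consecutive letters include all five.
The letter $w_j$ will be the $j$-th component to move.
Since $w_{j+1} \neq w_{j-1}$, the gradient can safely point along component
$w_{j-1}$ after the $j$-th move.
To arrange this, we make the position itself record the recent letters.

For $j \in \Z$ and $a \in [5]$, define the label
\[
\ell(j,a) = 5 \, (j \bmod 20) + a \in \{1,\ldots,100\} .
\]
We call $j \bmod 20$ its \emph{stamp} and $a$ its \emph{pointer}.
Given an admissible $w$, let $s(j,i) \in [j-8,j]$ be the last index
$s \leq j$ with $w_s = i$.
Define $\bz^j \in \Z^5$ by
\[
z^j_i = \ell \big( s(j,i) , w_{s(j,i)-1} \big) .
\]
Write $(a,b,c) = (w_{j-1},w_j,w_{j+1})$.
Then $\bz^j$ and $\bz^{j+1}$ differ exactly in component $c$.
The directed segment from $\bz^j$ to $\bz^{j+1}$ is called a \textbf{move},
with \emph{direction} $c$, \emph{target} $\ell(j+1,b)$, and \emph{end point}
$\bz^{j+1}$.
Its other four components are said to be \emph{frozen}.
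Its directed unit edges, other than the last one, are called
\emph{inner edges}.
There are finitely many moves as $w$ and $j$ vary.
Let $\Gamma$ be their union, and let $V = \Gamma \cap \Z^5$.

Moves can overlap and cross.
The next lemma shows that they do so consistently.

\begin{lemma}\label{lem:comb}
Two moves with the same direction that intersect have the same target.
Moreover, there are maps $\pi : V \to [5]$ and $\omega : V \to \N$ such that:
\begin{enumerate}
\item[(a)] On a move with letters $(a,b,c)$, we have $\pi = b$ at the end
point, and $\pi = a$ at every other lattice point.
\item[(b)] $\omega(\bz') \leq \omega(\bz) - 1$ for every inner edge
$\bz \to \bz'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The frozen components have distinct stamps among $j-8,\ldots,j$ modulo $20$.
In any nonempty set of them, the most recent can be recognized from the stamps
alone.
It is the one with a stamp $s$ such that all the stamps lie among
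$s-8,\ldots,s$, and it is unique because $8 + 8 < 20$.
Thus the four frozen components determine $b$ and $j \bmod 20$, and hence the
target.
This proves the first assertion.
They also determine $a$, which is the pointer of component $b$.

The end point of a move is the starting point of a move whose first letter is
$b$.
So for (a) it suffices to consider a lattice point $\bz$ that lies on two
moves and is the end point of neither.
Let their data be $(j,a,b,c)$ and $(j',a',b',c')$; we must show that
$a = a'$.
We have just seen this when $c = c'$.
If $c \neq c'$, let $e$ be the most recent of the three components frozen in
both moves.
Then $e = b$ if $b \neq c'$, and $e = a$ if $b = c'$.
The corresponding statement holds for the second move.
If $e = b = b'$, then both $a$ and $a'$ are the pointer of $z_e$.
If $e = a = a'$, there is nothing to prove.
Up to symmetry, the remaining case is $e = a = b'$ with $b = c'$.
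Then $j - 1 \equiv j'$, so $z_{c'} = \ell(j,a) = \ell(j'+1,b')$.
This makes $\bz$ the end point of the second move, which was excluded.

For (b), we show that the inner edges contain no directed cycle.
Along such a cycle, $\pi$ has a constant value $a$ and component $a$ never
changes.
Its stamp is $j-1$, so $j \bmod 20$ is the same for all the edges.
Some component $c$ crosses one unit interval in both directions.
That interval lies between two targets, both of which have stamp $j+1$.
Labels with a given stamp are consecutive integers, so the cycle contains a
point at which component $c$ has stamp $j+1$.
No frozen component can have this stamp.
Hence the next edge has direction $c$, and leads to another such point, closer
to the same target.
The path therefore never returns, which is a contradiction.
Now let $\omega(\bz)$ be the length of the longest directed path of inner
edges starting at $\bz$.
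\end{proof}

\subsection{The Objective Function}

For $\bz \in V$, let $T_i(\bz)$ be the target of the moves through $\bz$ with
direction $i$, and let $T_i(\bz) = 0$ if there are none.
With $y = \theta_{\pi(\bz)} - z_{\pi(\bz)}$, define for $|y| < 1$
\begin{equation}\label{eq:Q}
Q_{\bz}(\bth) = y + \omega(\bz) \, y^3 + \frac{y^4}{2}
\sum_{i \neq \pi(\bz)} \left( \theta_i - T_i(\bz) - \frac{y}{1+y} \right)^2 .
\end{equation}
Choose an even $C^\infty$ function $\chi$, nonincreasing on $[0,\infty)$, that
equals $1$ on $[0,1/3]$, vanishes on $[2/3,\infty)$, and satisfies
$\chi(x) + \chi(1-x) = 1$ on $[0,1]$.
Put
\[
H(\bth) = \sum_{\bz \in V} Q_{\bz}(\bth) \prod_{i=1}^5 \chi(\theta_i - z_i) .
\]
This function is $C^\infty$.
Within $\ell_\infty$-distance $1/3$ of a move with letters $(a,b,c)$, only the
lattice points of that move contribute, and
\begin{equation}\label{eq:Hloc}
H(\bth) = \sum_{\bz \text{ on the move}} \chi(\theta_c - z_c) \, Q_{\bz}(\bth) ,
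\end{equation}
where the weights sum to one.
By Lemma \ref{lem:comb}(a), each of these $Q_{\bz}$ vanishes on the move and
has gradient $\eb_a$ or $\eb_b$ there.
So on $\Gamma$ we have $H = 0$, and $\nabla H$ is a convex combination of two
elementary unit vectors.
In particular,
\begin{equation}\label{eq:gradH}
\nm{\nabla H} \geq 1/\sqrt{2} \quad \mbox{on } \Gamma .
\end{equation}

\begin{lemma}\label{lem:ext}
There is a $C^\infty$ function $J_5$ on $\R^5$ that equals $1 + H$ in a
neighborhood of $\Gamma$, has a bounded Hessian, and satisfies
\eqref{eq:star} for some $\bth^*$ with $J_5(\bth^*) = 0$.
\end{lemma}

\begin{proof}
The affine hull of two moves has dimension at most three.
So we can choose $\bth^*$ outside all these hulls, with every component at most
$-2$.
Then each ray from $\bth^*$ meets $\Gamma$ at most once, and
$\IP{\nabla H(\bth)}{\bth - \bth^*} \geq 3$ on $\Gamma$.

Use the coordinates $\bth = \bth^* + e^s \bu$, with $\bu$ on the unit sphere.
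Radial projection from the hypersurface $\{H = 0\}$ to the sphere is a local
diffeomorphism at each point of $\Gamma$, and is injective on the compact set
$\Gamma$.
Hence it maps a neighborhood of $\Gamma$ in the hypersurface diffeomorphically
onto an open set.
Using a cutoff, we obtain a smooth function $s_0(\bu)$ on the whole sphere
whose graph $s = s_0(\bu)$ contains $\Gamma$ and lies in $\{H = 0\}$ near
$\Gamma$.

Let $W$ be a neighborhood of $\Gamma$ on which $s$ is bounded, $H > -1/2$, and
$\partial_s \log(1+H) > 2$.
Let $\psi$ be a smooth $[0,1]$-valued function with compact support in $W$
that equals $1$ near $\Gamma$.
Define
\[
F(s,\bu) = \int_{s_0(\bu)}^s
\big[ \psi \, \partial_s \log(1+H) + 2(1-\psi) \big](s',\bu) \, ds' .
\]
Then $\partial_s F \geq 2$, the difference $F - 2s$ is bounded, and
$F = \log(1+H)$ near $\Gamma$.
Choose a smooth, compactly supported $\vartheta : \R \to [0,1]$ that equals $1$
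on the range of $s$ in $W$, and varies so slowly that
$|\vartheta'| \sup|F - 2s| \leq 1/2$.
Put
\[
J_5 = \exp \big( 2s + \vartheta(s) (F - 2s) \big) , \qquad J_5(\bth^*) = 0 .
\]
Outside a compact annulus, $J_5 = \nm{\bth - \bth^*}^2$.
So $J_5$ is $C^\infty$, has a bounded Hessian, and is at least
$C^{-1} \nm{\bth - \bth^*}^2$.
Finally, $\partial_s \log J_5 \geq 3/2$, which is the first inequality in
\eqref{eq:star}.
\end{proof}

The next lemma is deterministic.
It shows that the iterations follow any admissible sequence of moves.

\begin{lemma}\label{lem:track}
The following holds for all sufficiently large $j_0$.
Let $w$ be admissible, and let $\{\bth_t\} \subset \R^5$ satisfy
\eqref{eq:alg2} with $J = J_5$ and $\gamma_{t,i} \geq 0$.
Let $0 = t_{j_0} < t_{j_0+1} < \cdots$ be integers.
Suppose that for each $j \geq j_0$, with $c = w_{j+1}$ and with $t$ ranging
over $[t_j,t_{j+1})$,
\begin{equation}\label{eq:phase}
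\sum_t \gamma_{t,c} \geq j^5 , \qquad
\max_t \gamma_{t,c} + \sum_t \sum_{i \neq c} \gamma_{t,i}
+ \max_{t,i} \Big| \sum_{s=t_j}^{t} \eta_{s+1,i} \Big| \leq j^{-8} .
\end{equation}
Define
\[
\epsilon_j = \max_{i \in [5]}
\left| \frac{1}{\theta_{t_j,i} - z^j_i} - s(j,i) \right| .
\]
If $\epsilon_{j_0} < 1/8$, then $\mathrm{dist}(\bth_t,\Gamma) \to 0$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $J_5$.
Suppose that $j$ is large and $\epsilon_j \leq 1/4$.
We show that $\epsilon_{j+1} \leq \epsilon_j + Cj^{-2}$, and that
$\mathrm{dist}(\bth_t,\Gamma) \leq C/j$ for $t_j \leq t \leq t_{j+1}$.
The lemma then follows by induction, because
$\sum_{j \geq j_0} Cj^{-2} < 1/8$ for large $j_0$.

Let $(a,b,c) = (w_{j-1},w_j,w_{j+1})$ and $y_i = \theta_{t_j,i} - z^j_i$.
Then $y_i = 1/j + O(j^{-2})$ for all $i$.
Also $1/y_b - 1/y_a \geq 1/2$, so
\begin{equation}\label{eq:gap}
y_a - y_b \geq j^{-2}/3 .
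\end{equation}
Let $T$ be the target of the move, and put $x^* = T + y_b/(1+y_b)$.
Let $I$ be the interval between $z^j_c$ and $T$, enlarged by $3/j$ at both
ends.
For $x \in I$, let $f(x)$ be the value of $J_5$ at the point obtained from
$\bth_{t_j}$ by setting component $c$ to $x$.
We claim that
\begin{equation}\label{eq:slope}
f'(x) = \kappa(x) (x - x^*) \quad \mbox{with} \quad
j^{-4}/2 \leq \kappa(x) \leq C , \qquad x \in I .
\end{equation}

Indeed, by \eqref{eq:Hloc},
\[
f'(x) = \sum_{\bz} \chi(x - z_c) \, \partial_c Q_{\bz}
+ \sum_{\bz} \chi'(x - z_c) \, Q_{\bz} .
\]
If $\bz$ is the end point, then $\partial_c Q_{\bz} = y_b^4 (x - x^*)$.
Any other $\bz$ contributes to the first sum only when $|x - T| \geq 1/3$, and
then
\[
\partial_c Q_{\bz} = y_a^4 \Big( x - T - \frac{y_a}{1+y_a} \Big)
= (1 + O(1/j)) \, j^{-4} (x - x^*) .
\]
So the first sum equals $(1 + O(1/j)) \, j^{-4} (x - x^*)$.
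The second sum vanishes except in the middle third of an edge
$\bz \to \bz'$, where it equals $\chi'(x - z_c') (Q_{\bz'} - Q_{\bz})$.
The first factor is zero or has the sign of $x^* - x$.
The second factor is negative.
On an inner edge it is at most $-y_a^3 + O(j^{-4})$ by Lemma
\ref{lem:comb}(b), and on the last edge it is $y_b - y_a + O(j^{-3})$, to which
\eqref{eq:gap} applies.
Thus the second sum is zero or has the sign of $x - x^*$.
This proves the lower bound in \eqref{eq:slope}.
The upper bound holds because $f'(x^*) = 0$ and the Hessian is bounded.

Now put $x_t = \theta_{t,c} - \sum_{t_j \leq s < t} \eta_{s+1,c}$, and note
that $x_{t_j} \in I$.
We argue by induction on $t$.
Suppose that $x_t \in I$, and that the earlier iterates in this time interval
are within distance $1$ of $\Gamma$.
By \eqref{eq:phase}, the components other than $c$ have moved by
$O(j^{-8})$.
Hence $\mathrm{dist}(\bth_t,\Gamma) \leq C/j$ and
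$\partial_c J_5(\bth_t) = f'(x_t) + O(j^{-8})$.
With $p_t = \gamma_{t,c} \, \kappa(x_t) \in [0,1]$, this gives
\[
x_{t+1} - x^* = (1 - p_t)(x_t - x^*) + p_t r_t , \qquad |r_t| \leq C j^{-4} .
\]
Since $x^* + r_t \in I$, we get $x_{t+1} \in I$, and the induction continues.

Because $\sum_t p_t \geq j/2$, we conclude that
$|x_{t_{j+1}} - x^*| \leq C e^{-j/2} + C j^{-4}$.
Therefore
\[
\frac{1}{\theta_{t_{j+1},c} - T} = 1 + \frac{1}{y_b} + O(j^{-2}) .
\]
The other four reciprocals in the definition of $\epsilon_j$ change by
$O(j^{-6})$.
Since $s(j+1,c) = s(j,b) + 1$, it follows that
$\epsilon_{j+1} \leq \epsilon_j + Cj^{-2}$.
\end{proof}

\subsection{The Step Sizes and the Clocks}

Fix the selection rule and the constants $\beta,\lambda,M$ of Theorem
\ref{thm:2}.
Choose $\beta'$ with $\max\{\beta,1/3\} < \beta' < 1/2$, and an integer $p$
such that
\[
p \cdot \min \{ \lambda , \ \beta - 2\lambda , \ 1/2 - \beta' \} \geq 40 .
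\]
Put $N_k = k^p$.
For a large integer $k_0$, define
\begin{equation}\label{eq:steps}
\alpha_n = \sum_{k \geq k_0} \frac{k^6}{N_k^\beta}
\exp \left( - \frac{|n - N_k|}{N_k^\beta} \right) .
\end{equation}
The constants below do not depend on $k_0$.
The $k$-th term increases from $n$ to $n+1$ only if $n + 1 \leq N_k$, and then
by the factor $\exp(N_k^{-\beta}) \leq 1 + 2(n+1)^{-\beta}$.
This proves the growth bound in Item 1 of the theorem.

For $k \geq k_0$, call $B_k = \{ n \in \N : |n - N_k| \leq N_k^{\beta'} \}$ the
$k$-th \textbf{burst}.
The bursts are disjoint.
The sum of the $k$-th term over $B_k$ lies between $k^6$ and $Ck^6$.
Outside $B_k$, that term is at most $C \max\{n,N_k\}^{-3}$.
So the terms with $n \notin B_k$ contribute at most
$C \max\{n,N_{k_0}\}^{-2}$ to $\alpha_n$ in total.
It follows that
\[
\sum_{n \in B_k} \big[ \alpha_n b_n + \alpha_n^2 (1 + \sigma_n^2) \big]
\leq C k^6 N_k^{-\lambda} + C k^{12} N_k^{2\lambda - \beta} \leq C k^{-28} .
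\]
Let $R_{k_0} = \N$, and let $R_k = \{ n : n \geq N_{k-1} \}$ for $k > k_0$.
If $k_0$ is large, then for every $k \geq k_0$,
\begin{equation}\label{eq:tails}
\sum_{n \in B_k} \alpha_n \geq k^6 , \qquad
\sum_{n \in R_k} \big[ \alpha_n b_n + \alpha_n^2 (1 + \sigma_n^2) \big]
+ \sum_{n \in R_k \setminus \bigcup_l B_l} \alpha_n \leq k^{-20} .
\end{equation}
In particular, $\alpha_n \in (0,1)$ and \eqref{eq:RM} holds.

Consider five of the clocks, numbered $1$ to $5$.
Let $I_{k,i} = \{ t : \nu_{t,i} \in B_k \}$ be the time interval that clock $i$
spends in the $k$-th burst.
The five intervals with index $k$ form the $k$-th \textbf{round}.

\begin{lemma}\label{lem:clocks}
With probability tending to one as $k_0 \to \infty$, the following hold.
\begin{enumerate}
\item[(a)] The intervals $I_{k,i}$ are pairwise disjoint, and each round ends
before the next begins.
\item[(b)] From one round to the next, no clock moves forward by more than two
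places in the order of these intervals.
\end{enumerate}
\end{lemma}

\begin{proof}
By (S1) and (S2), the differences between one clock and $m$ others form a
genuinely $m$-dimensional random walk.
Therefore they take any given value at time $t$ with probability at most
$Ct^{-m/2}$ \cite[P7.6]{Spitzer}.

Put $\tau_k = \lfloor N_k/q \rfloor$.
By Hoeffding's inequality and a union bound, outside an event of probability
$O(k^{-2})$ we have
\begin{equation}\label{eq:hoef}
| \nu_{t,i} - \nu_{\tau_k,i} - q(t - \tau_k) |
\leq \sqrt{|t - \tau_k|} \, \log N_k ,
\quad 0 \leq t \leq 2\tau_k , \ i \in [5] .
\end{equation}
By the bound with $m = 1$, outside an event of probability
$C N_k^{\beta' - 1/2} = O(k^{-2})$, the five readings at time $\tau_k$ differ
pairwise by more than $3 N_k^{\beta'}$.
Assume both properties for all $k \geq k_0$.

Taking $t = 0$ in \eqref{eq:hoef} gives
$|\nu_{\tau_k,i} - N_k| \leq C \sqrt{N_k} \log N_k$.
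Since the clocks are monotone, \eqref{eq:hoef} then places round $k$ in a
window $|t - \tau_k| \leq C \sqrt{N_k} \log N_k$.
These windows are disjoint.
Within the $k$-th window, the difference between two clocks stays within
$C N_k^{1/4} \log^2 N_k \leq N_k^{\beta'}$ of its value at $\tau_k$.
So no two clocks are in $B_k$ at the same time, and they pass through $B_k$ in
decreasing order of their readings at $\tau_k$.
This proves (a).

A clock that gains three or more places overtakes at least three others
between $\tau_k$ and $\tau_{k+1}$.
We have $\tau_{k+1} - \tau_k \leq C N_k/k$.
By \eqref{eq:hoef}, at time $\tau_k$ this clock is within
$C \sqrt{N_k/k} \, \log k$ of each of those three.
By the bound with $m = 3$, the probability of this is at most
\[
C N_k^{-3/2} \big( \sqrt{N_k/k} \, \log k \big)^3 = C k^{-3/2} \log^3 k .
\]
All the exceptional probabilities are summable in $k$, which proves the lemma.
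\end{proof}

\subsection{Proof of the Nonconvergence Theorem}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Let $m = \lfloor d/5 \rfloor$, and divide the first $5m$ components into groups
of five.
Let $J$ be the sum of one copy of $J_5$ for each group and the squares of the
remaining components.
Then $J$ has a bounded Hessian and satisfies \eqref{eq:star}.
These two properties give (J1)--(J5), with $\varphi_1(r)$ and $\varphi_2(r)$
proportional to $\sqrt{r}$, and show that $\bth^*$ is the only stationary
point.
Define the step sizes by \eqref{eq:steps}.
Item 1 has already been verified, so we turn to Item 2.

Put $j_0 = 5k_0$.
For $j \leq j_0$, let $w_j \in [5]$ be congruent to $j$ modulo $5$.
This determines $\bz^{j_0}$.
Let $U$ consist of those $\bth_0$ for which every group satisfies
$\epsilon_{j_0} < 1/8$, and the remaining components lie in $(-1,1)$.
This set is open and nonempty, and is bounded uniformly in $k_0$.

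\noindent\textbf{The order of the moves:}
Let $\mathcal{E}$ be the event that the conclusions of Lemma \ref{lem:clocks}
hold in every group.
On $\mathcal{E}$, and for a given group, let $w_{5k+1},\ldots,w_{5k+5}$ be the
order of its clocks in round $k$.
A letter in place $r$ in one round and place $r'$ in the next recurs after
$5 - r + r'$ steps.
This number is at most $9$, and by Lemma \ref{lem:clocks}(b) it is at least
$3$.
Hence $w$ is admissible provided that, in round $k_0$, the letter $4$ is not
first and the letter $5$ is neither first nor second.
This is true of $54$ of the $120$ orders.
The event $\mathcal{E}$ and the law of the clocks are invariant under
permutations within each group.
So, given $\mathcal{E}$, the orders of the groups in round $k_0$ are
independent and uniform.
Thus, with probability $\Pr(\mathcal{E}) \, [1 - (11/20)^m]$, the event
$\mathcal{E}$ occurs and at least one group has an admissible $w$.

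\noindent\textbf{The errors:}
For $k \geq k_0$ and $i \in [d]$, consider the process
$\sum_{s < t} \eta_{s+1,i} \, 1_{\{ \nu_{s,i} \in R_k \}}$, stopped when
$\nm{\gJ(\bth_t)}^2$ first exceeds $R \geq 1$.
By \eqref{eq:tails}, its predictable part is at most $Ck^{-20}$ in absolute
value, and its martingale part has variance at most $CRk^{-20}$.
By Doob's inequality, the martingale part ever exceeds $k^{-9}$ in absolute
value with probability at most $CRk^{-2}$.
By Lemma \ref{lem:basic}, stopping occurs with probability at most $C/R$.
Take $R = \sqrt{k_0}$.
Then, outside an event of probability $C/\sqrt{k_0}$, the following holds for
all $k$ and $i$: the sum of $\eta_{s+1,i}$ over any time interval during which
$\nu_{s,i} \in R_k$ is at most $3k^{-9}$ in absolute value.
This estimate is uniform over $\bth_0 \in U$ and over the error processes.

\noindent\textbf{Conclusion:}
Suppose that $\mathcal{E}$ and the error bounds hold, and consider a group
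with an admissible $w$.
Its five components satisfy \eqref{eq:alg2} with $J_5$ in place of $J$.
For $j = 5k + r$ with $k \geq k_0$ and $0 \leq r \leq 4$, let $t_{j+1}$ be the
first time after the interval $I_{k,w_{j+1}}$.
During $[t_j,t_{j+1})$, all five clocks lie in $R_k$, clock $w_{j+1}$ passes
through the whole of $B_k$, and the other four are outside all bursts.
By \eqref{eq:tails}, the first sum in \eqref{eq:phase} is at least $k^6/C$, and
the second expression there is at most $Ck^{-9}$.
So \eqref{eq:phase} holds if $k_0$ is large.
By Lemma \ref{lem:track}, these five components approach $\Gamma$.
Since $J_5 = 1 + H$ near $\Gamma$, Lemma \ref{lem:basic} and \eqref{eq:gradH}
give $\lim_t J(\bth_t) \geq 1$ and
$\liminf_t \nm{\gJ(\bth_t)} \geq 1/\sqrt{2}$.

The probability of this outcome is at least $1 - (11/20)^m - o(1)$ as
$k_0 \to \infty$.
This exceeds $1 - (3/5)^m$ when $k_0$ is large enough.
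\end{proof}

With Gaussian noise, no initial guess is safe.
Suppose that the $\xi_{t,i}$ are i.i.d.\ standard normal and independent of
the batches.
Take the step sizes of Theorem \ref{thm:2} for $M = 1$, and repeat the first
step size once.
From any $\bth_0$, with positive probability the first $d$ batches are
$\{1\},\ldots,\{d\}$ and $\bth_d \in U$.
Every clock then reads $1$, and Theorem \ref{thm:2} applies from time $d$
onwards.
So convergence fails with positive probability from every $\bth_0$.

\section{Application to Various Batch Updating Options}

In this section we check that the batch updating options of \cite{RV} fit the
present framework.
Options 1 and 1A there update every component, so the two kinds of clocks
coincide.
For the others, assume that the measurement noises have zero mean given
$\G_t$, and conditional second moment at most
$M_0^2 (1 + \nm{\gJ(\bth_t)}^2)$ for a constant $M_0$.

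\noindent\textbf{Options 2 through 4:}
In Option 2, $\bv_t = d \, \eb_\kappa$ with $\kappa$ uniform on $[d]$.
In Option 3, $\bv_t$ is the average of a fixed number of independent copies of
this vector, and $\xi_{t,i}$ is the average of the noises attached to the
draws of $i$.
In Option 4, the $\rho \, v_{t,i}$ are independent Bernoulli variables with
success rate $\rho$, which we take to be a constant in $(0,1)$.
In each case (S1)--(S2) hold, and (D1)--(D2) hold with $b_n = 0$ and
$\sigma_n = M_0$.

\noindent\textbf{Options 2A through 4A:}
Here each selected partial derivative is replaced by a central difference of
two noisy function values.
We read its increment $c_n$ from the local clock, like the step size.
By (J1), the noiseless central difference is within $L c_n$ of the partial
derivative.
So (D1)--(D2) hold with $b_n = L c_n$ and $\sigma_n = M_0/c_n$.

Applying Theorems \ref{thm:1} and \ref{thm:2}, the latter with
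$c_n = (n+1)^{-\lambda}$ and $M = \max\{1,L,M_0\}$, gives the following.

\begin{corollary}
Fix $d$ and one of the above six options, and use local clocks.
Require $\sum_n \alpha_n = \infty$ and $\sum_n \alpha_n^2 < \infty$.
For Options 2A through 4A, require also $\sum_n \alpha_n c_n < \infty$ and
$\sum_n (\alpha_n/c_n)^2 < \infty$.
Then the following are equivalent:
\begin{enumerate}
\item For all such sequences, all $J$ satisfying (J1)--(J5), all initial
guesses and all noises as above, $J(\bth_t) \to J^*$ almost surely.
\item $d \leq 4$.
\end{enumerate}
\end{corollary}

\section{Conclusions}

In this paper, we have shown that for selection rules satisfying (S1)--(S2),
the global clock in the convergence theorem of \cite{RV} can be replaced by
local clocks exactly when $d \leq 4$.
In higher dimensions the replacement is still valid for convex functions, and
for step sizes that need at least of order $\sqrt{n}$ updates to double near
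index $n$.
It can fail for star-convex functions when doubling in of order $n^\beta$
updates is allowed, for any $\beta < 1/2$.

The step sizes in the counterexample are designed for the purpose, and we do
not claim that restart schedules in common use behave in this way.
Our results also do not cover Option 4 with a time-varying success rate.
Finally, the construction uses cutoff functions, and we do not know whether a
real analytic counterexample exists.

\begin{thebibliography}{99}

\bibitem{RV}
T.~U.~K. Reddy and M.~Vidyasagar, ``Convergence of batch updating methods with
approximate gradients and/or noisy measurements: Theory and computational
results,'' arXiv:2209.05372, 2022.

\bibitem{Borkar}
V.~S. Borkar, ``Asynchronous stochastic approximations,''
\emph{SIAM J. Control Optim.}, vol.~36, pp.~840--851, 1998.
Erratum, vol.~38, pp.~662--663, 2000.

\bibitem{RS}
H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost
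supermartingales and some applications,'' in \emph{Optimizing Methods in
Statistics}, pp.~233--257, Academic Press, 1971.

\bibitem{KV1}
R.~L. Karandikar and M.~Vidyasagar, ``Convergence rates for stochastic
approximation: Biased noise with unbounded variance, and applications,''
arXiv:2312.02828.

\bibitem{CLL}
Z.~Chen, Y.~Li, and J.~Lu, ``On the global convergence of randomized
coordinate gradient descent for non-convex optimization,'' arXiv:2101.01323.

\bibitem{LP}
R.~Leluc and F.~Portier, ``SGD with coordinate sampling: Theory and
practice,'' arXiv:2105.11818.

\bibitem{YWS}
H.~Yu, Y.~Wan, and R.~S. Sutton, ``Asynchronous stochastic approximation with
applications to average-reward reinforcement learning,'' arXiv:2409.03915.

\bibitem{Tsi}
J.~N. Tsitsiklis, ``Asynchronous stochastic approximation and Q-learning,''
\emph{Machine Learning}, vol.~16, pp.~185--202, 1994.

\bibitem{KV2}
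R.~L. Karandikar and M.~Vidyasagar, ``Recent advances in stochastic
approximation with applications to optimization and fixed point problems,''
arXiv:2109.03445.

\bibitem{LH}
I.~Loshchilov and F.~Hutter, ``SGDR: Stochastic gradient descent with warm
restarts,'' in \emph{International Conference on Learning Representations},
2017.

\bibitem{Powell}
M.~J.~D. Powell, ``On search directions for minimization algorithms,''
\emph{Math. Programming}, vol.~4, pp.~193--201, 1973.

\bibitem{Wright}
S.~J. Wright, ``Coordinate descent algorithms,'' \emph{Math. Programming},
vol.~151, pp.~3--34, 2015.

\bibitem{AZ}
D.~Antrobius and S.~Zhang, ``On the divergence of differential temporal
difference learning without local clocks,'' arXiv:2605.06874, 2026.

\bibitem{Durrett}
R.~Durrett, \emph{Probability: Theory and Examples}, 5th ed.
Cambridge University Press, 2019.

\bibitem{Spitzer}
F.~Spitzer, \emph{Principles of Random Walk}, 2nd ed. Springer, 1976.

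\bibitem{BPP}
I.~Benjamini, R.~Pemantle, and Y.~Peres, ``Martin capacity for Markov
chains,'' \emph{Ann. Probab.}, vol.~23, pp.~1332--1346, 1995.

\bibitem{Mang}
O.~L. Mangasarian, ``A simple characterization of solution sets of convex
programs,'' \emph{Oper. Res. Lett.}, vol.~7, pp.~21--26, 1988.

\end{thebibliography}

\end{document}
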